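# Max-stable dependence with data missing at random: rate $T^{-1/2}$ in dimension two and $1/\log T$ in higher dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $T$ independent copies of a max-stable vector whose entries are missing at random. The spectral measure is arbitrary. The margins are generalized extreme value (GEV) laws, with unknown parameters in a given compact set and shapes above $-1$. The missingness mechanism is unknown, merely measurable and possibly non-monotone, but a complete observation has conditional probability at least a given $\varepsilon>0$. In dimension two we estimate the Pickands function, and hence the λ-FMadogram, at the rate $T^{-1/2}$ uniformly over this model. We also give a finite-sample confidence band of that width. In every fixed dimension $d\ge3$ the minimax rate is $1/\log T$. The lower bound holds even with known margins and a single coordinate subject to missingness.

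---

**Condition 1.**

1. *The vector $\mathbf X=(X_1,\dots,X_d)$ has an extreme value copula $C(\mathbf u)=\exp\{-\ell(-\log\mathbf u)\}$. Its Pickands function $A$, the restriction of $\ell$ to the unit simplex, is arbitrary.*
2. *The margins are GEV laws $F_{\theta_j}$. The location, scale and shape $\theta_j$ lie in a fixed compact convex set $\Theta\subset\mathbb R\times(0,\infty)\times(-1,\infty)$.*

**Condition 2.** *We observe $T$ independent rows distributed as $(O,\mathbf X_O)$, where $O\subset\{1,\dots,d\}$ and*
$$\mathbb P(O=o\mid \mathbf X=\mathbf x)=\pi_o(\mathbf x_o).$$
*The $\pi_o$ are unknown nonnegative measurable functions. For every $\mathbf x\in\mathbb R^d$ they sum to one and $\pi_{\{1,\dots,d\}}(\mathbf x)\ge\varepsilon$, where $\varepsilon\in(0,1)$ is fixed.*

Condition 2 is missingness at random (MAR) in the sense of [Rub76]. We write $\mathcal P_d$ for the set of models satisfying both conditions.

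**Definition 1.** *The λ-FMadogram [NGCD09] of a max-stable pair $(X,Y)$ with margins $F,G$ and Pickands function $A(\lambda)=\ell(1-\lambda,\lambda)$ is*
$$\nu(\lambda)=\tfrac12\mathbb E|F^\lambda(X)-G^{1-\lambda}(Y)|=\frac{A(\lambda)}{A(\lambda)+\lambda(1-\lambda)}-\frac1{2(1+\lambda)}-\frac1{2(2-\lambda)}.\tag{1}$$

For complete data, root-$T$ estimators of $A$ are given in [GS09, GS12]. The note [Note], our starting point, uses the hybrid copula estimator of [Seg15] to study $\nu$ when the $\pi_o$ are constant. In that setting, [BDLT22] proves a central limit theorem in every dimension, for differentiable $\ell$ and any continuous margins.

The hybrid estimator is inconsistent under Condition 2. For example, let $X$ and $Y$ be independent, and delete $Y$ with probability $1/2$ when $F(X)>1/2$. The hybrid estimate of $C(1/2,v)=v/2$ then tends to $2v/3$.

Outside extreme value theory, no estimator of a mean is uniformly consistent under MAR without further structure [RR97]. Over Hölder classes, the rate $T^{-1/2}$ requires a definite amount of smoothness [RTLV09]. Non-monotone patterns add their own difficulties [RG97]. Existing approaches model the mechanism [ST18], let it depend only on fully observed variables [HMZ19, Ber24], or use a nonparametric likelihood [CN26, ZHKN26]. In $\mathcal P_d$ neither the mechanism nor the spectral measure has any smoothness, and the laws of $\mathbf X$ have no common dominating measure. We know of no earlier rate for this model. Theorems 1 and 2 below show that
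$$\inf_{\hat A}\ \sup_{\mathcal P_d}\ \mathbb E\|\hat A-A\|_\infty\ \asymp\ \begin{cases}T^{-1/2},& d=2,\\ 1/\log T,& d\ge3.\end{cases}$$

The reason for the difference is geometric. On the Gumbel scale a max-stable law, however singular, changes smoothly under translation along the diagonal. Averaging over these translations smooths every function of one coordinate, and so every bivariate MAR mechanism. It does not smooth a function of $x_1-x_2$, and from dimension three on the mechanism may be such a function.

The constants in $\lesssim$ and $\asymp$ depend only on $\varepsilon$, $\Theta$ and $d$, unless stated otherwise.

---

We first take $d=2$. Empty rows occur with a probability that does not depend on $(X,Y)$, and we discard them. Given their number, the other rows are an independent sample from a member of $\mathcal P_2$ with $\pi_\emptyset=0$. Each row is kept with probability at least $\varepsilon$, so only constants are affected. From now until the end of Remark 1 we assume $\pi_\emptyset=0$.

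Let $\Lambda(x)=\exp(-e^{-x})$ and $p=\Lambda'$. For $\theta=(\theta_1,\theta_2)$, the map $\sigma_\theta$ applies $\sigma_{\theta_j}=\Lambda^{-1}\circ F_{\theta_j}$ to each observed coordinate of a row. On this Gumbel scale the law of the pair has distribution function
$$H(x,y)=e^{-rA(\lambda)},\qquad r=e^{-x}+e^{-y},\qquad \lambda=e^{-y}/r .$$
We also write $H(f)=\int f\,dH$. The first coordinate alone is seen with probability $a(x)$, the second alone with probability $b(y)$, and both with probability
$$\pi(x,y)=1-a(x)-b(y)\ge\varepsilon.$$

A model is thus a quadruple $P=(\theta,A,a,b)$. Let $Q$ be the law of a row and $Q^\circ$ its image under $\sigma_\theta$. A function of a standardized row is a triple $\Gamma=(g,g_1,g_2)$, with one entry for each pattern, and
$$Q^\circ(\Gamma)=H(\pi g)+\int ag_1p+\int bg_2p .$$
Objects attached to a second model $\tilde P$ carry a tilde. We put
$$U=A-\tilde A,\qquad N=\int_0^1|U'|\ \ge\ \|U\|_\infty .$$

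Fix $\beta\in(0,1)$ and $B>0$ such that all shapes in $\Theta$ lie in $(-\beta,B)$, and set
$$m(x)=e^{\beta x}+e^{-Bx},\qquad w(r)=r^{-\beta}e^{-r/4},\qquad \omega_A(d\lambda)=d\lambda+\lambda(1-\lambda)A''(d\lambda).$$
Here $A''$ is a measure on $(0,1)$ of mass at most $2$.

The first lemma uses a madogram identity to bound $N$ by a weak distance.

**Lemma 1.** *We have $N\lesssim\sup_f|(H-\tilde H)(f)|$, where $f$ ranges over smooth functions with $|f|,|f_x|,|f_y|\le1$.*

*Proof.* Under $H$, the variable $\Lambda(\max(X,Y-z))$ has distribution function $u^{\ell(1,e^{-z})}$ on $[0,1]$. Its mean is
$$V(z)=\frac{A(\lambda)}{A(\lambda)+1-\lambda},\qquad \lambda=\frac1{1+e^z}.$$
For $\chi\in C_c^\infty(\mathbb R)$ with $|\chi|\le1$, let $f(x,y)=\int_{-\infty}^{y-x}\chi(z)p(y-z)\,dz$. Then $|f|,|f_x|,|f_y|\le2$, and Fubini's theorem gives $H(f)=-\int\chi V'$. The total variation of $V-\tilde V$ is therefore at most twice the supremum in the statement.

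This difference vanishes at $\lambda=0$, and
$$U=(V-\tilde V)\,\frac{(A+1-\lambda)(\tilde A+1-\lambda)}{1-\lambda}.$$
The last factor is uniformly bounded and Lipschitz on $[0,1/2]$. This bounds $\int_0^{1/2}|U'|$. Exchanging the coordinates bounds the other half. □

For a signed measure $M$ on $\mathbb R^2$, let $M^\tau$ be its translate by $(\tau,\tau)$. Let $D=\partial_x+\partial_y$.

**Lemma 2.** *Let $|\tau|\le1/4$.*

1. *The measure $H^\tau$ has a density with respect to $dr\,\omega_A(d\lambda)$. This density and its first two derivatives in $\tau$ are $\lesssim e^{-r/3}$ in absolute value. We write $\dot H,\ddot H$ for the derivatives of $H^\tau$ at $\tau=0$. Moreover $\int\{\lambda(1-\lambda)\}^{-\beta}d\omega_A\lesssim1$.*
2. *Let $M=H-\tilde H$. Let $u$ be bounded, measurable and continuously differentiable in $y$, with $u_y$ bounded. Then*
$$|(M^\tau-M)(u)|\lesssim|\tau|\iint(\|u\|_\infty+|u_y|)\,w(r)\,|U'(\lambda)|\,dr\,d\lambda .$$
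3. *If $|g|,|g_x|,|g_y|\le1$, then $g_1(x)=\mathbb E_H[g\mid X=x]$ has a $2$-Lipschitz version. If $g$ has bounded continuous second derivatives, then $g_1''$ is bounded on each compact set, uniformly in $A$, in terms of the $C^2$ norm of $g$. For measurable $\chi=\chi(x)$ with $|\chi|\lesssim m$,*
$$\int\chi g_1'p=H(\chi\,Dg)-\dot H(\chi g)-H\big(\chi g\,(p'/p)(x)\big).\tag2$$

*Parts 2 and 3 also hold with the coordinates exchanged.*

*Proof.* 1. The partial derivatives of $\ell$ are $\kappa=A-\lambda A'$ and $\zeta=A+(1-\lambda)A'$, both in $[0,1]$. The distribution function of $H^\tau$ is $\exp(-e^\tau rA)$. Differentiating it gives the polar form (see [GKR98])
$$H^\tau(dr,d\lambda)=e^{-e^\tau rA}\big\{e^{2\tau}r\kappa\zeta\,d\lambda+e^\tau\lambda(1-\lambda)A''(d\lambda)\big\}dr.\tag3$$
For nonsmooth $A$, (3) follows by approximation. The claims follow from $e^\tau A\ge e^{-1/4}/2>1/3$ and $A''((0,1))\le2$.

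2. Put $\Psi(l)=\exp(-e^\tau l)-e^{-l}$. Its first three derivatives are $\lesssim|\tau|e^{-2l/3}$ in absolute value, and
$$H^\tau-H=\big\{\Psi''(rA)\,r\kappa\zeta\,d\lambda-\Psi'(rA)\lambda(1-\lambda)A''(d\lambda)\big\}dr .$$
Subtract the same formula for $\tilde A$. Since $|\kappa-\tilde\kappa|$ and $|\zeta-\tilde\zeta|$ are at most $|U|+|U'|$, every resulting term has total variation $\lesssim|\tau|N$, except
$$-\Psi'(rA)\lambda(1-\lambda)U''(d\lambda)\,dr .$$
In this term substitute $r=s/(1-\lambda)$, where $s=e^{-x}$, and integrate by parts in $\lambda$ at fixed $s$. The function $\lambda\Psi'(rA)u$ vanishes at both ends. At fixed $s$ we have $\partial_\lambda(rA)=r\zeta/(1-\lambda)$ and $\partial_\lambda y=-1/\{\lambda(1-\lambda)\}$. The integral of $u$ against this term is therefore
$$\iint U'(\lambda)\big\{(1-\lambda)\Psi'(rA)u+\lambda r\zeta\Psi''(rA)u-\Psi'(rA)u_y\big\}dr\,d\lambda,$$
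which satisfies the stated bound.

3. With $s=e^{-x}$ and $\partial_1\ell$ the right derivative in the first argument,
$$\mathbb P(Y\le y\mid X=x)=\partial_1\ell(s,e^{-y})\exp\{s-\ell(s,e^{-y})\}.$$
For fixed $y$ this is nonincreasing in $x$, by convexity of $\ell$ and $\partial_1\ell\le1$; this fact is due to [GG00]. For fixed $y-x$ it is nondecreasing in $x$, by homogeneity. Every conditional quantile is thus $1$-Lipschitz in $x$, which gives the first claim.

Next apply $\dot H(u)=H(Du)$ to $u=\chi(x)g$ with $\chi\in C_c^\infty$. It shows that $(g_1p)'$ is the density of the first marginal of $Dg\cdot H-g\dot H$, which is (2). Repeating the argument, $(g_1p)''$ is the density of the first marginal of $D^2g\cdot H-2Dg\cdot\dot H+g\ddot H$. Both densities are bounded by part 1, because $|dr|=r\,|dx|$ at fixed $\lambda$. □

Fix a smooth even probability density $k$ supported in $[-1,1]$. Put $k_h=h^{-1}k(\cdot/h)$ and
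$$S_hu(x,y)=\int k_h(\tau)u(x+\tau,y+\tau)\,d\tau .$$
Write $a_h=a*k_h$, $b_h=b*k_h$ and $\pi_h=1-a_h-b_h\ge\varepsilon$. For a finite signed measure $M$ and bounded measurable $c,u$, Fubini's theorem gives
$$M(c\,S_hu)-M(u\,S_hc)=\int k_h(\tau)\,(M^\tau-M)\big(c(\cdot-\tau,\cdot-\tau)\,u\big)\,d\tau.\tag4$$
This is a commutator of the kind used in [DL89]. It will be bounded by quantities of the form
$$\mathcal E_h(\omega)=h\iint\big(1+|a_h'(x)|+|b_h'(y)|\big)\,w(r)\,dr\,\omega(d\lambda).$$
No single $h$ makes this small for all mechanisms, but one scale in a fixed finite list always does. Choosing a scale in this way is an idea from harmonic analysis; see [Bou86].

**Lemma 3.** *For every finite measure $\omega$ on $(0,1)$ and every $n\ge1$, there is $h\in\{2^{-n-1},\dots,2^{-2n}\}$ with $\mathcal E_h(\omega)\lesssim n^{-1/2}\omega((0,1))$.*

*Proof.* On a unit interval $I$, the function $a_h$ depends only on the restriction of $a$ to an interval of length $3$. The sum of $|hv\,\hat k(hv)|^2$ over dyadic $h$ is bounded uniformly in $v$. Plancherel's theorem therefore gives $\sum_h\int_I(ha_h')^2\lesssim1$.

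At fixed $\lambda$ we have $w(r)|dr|=r^{1-\beta}e^{-r/4}|dx|$. The suprema of this density over consecutive unit intervals have a sum that is bounded uniformly in $\lambda$. The same holds for $b$ and $y$, so
$$\sum_h\iint h^2\big(a_h'^2+b_h'^2\big)\,w\,dr\,d\omega\lesssim\omega((0,1)).$$
Choose the smallest of the $n$ terms, apply the Cauchy–Schwarz inequality, and use $h\le n^{-1/2}$. □

**Definition 2.** *Let $\mathcal G$ be the set of triples $\Gamma=(g,g_1,g_2)$ such that:*

- *$g$ is smooth and $|g|,|g_x|,|g_y|,|Dg_y|\le1$;*
- *$g_1$ and $g_2$ are $1$-Lipschitz and bounded by $1$.*

*We set $\Gamma=0$ on standardized rows with an infinite coordinate, and write $\|M\|_{\mathcal G}=\sup_{\mathcal G}|M(\Gamma)|$. Let $\|M\|_K$ be the sum, over the three patterns, of the supremum of $|M(I)|$ over all rectangles or intervals $I$. For a probability measure $R$ on rows, define*
$$\Delta(R,P)=\|R-Q\|_K+\sup_{\Gamma\in\mathcal G}|R(\Gamma\circ\sigma_\theta)-Q^\circ(\Gamma)|.$$

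We now show that $A$ is a Lipschitz function of the standardized law of a row.

**Proposition 1.** *For all $P,\tilde P\in\mathcal P_2$ we have $N\lesssim\|Q^\circ-\tilde Q^\circ\|_{\mathcal G}$.*

*Proof.* Take $f$ as in Lemma 1 and $h\le1/4$. Define
$$g=f/\pi_h,\qquad\bar g=S_hg,\qquad\Gamma_{f,h}=(\bar g,\bar g_1,\bar g_2),\tag5$$
where $\bar g_1$ and $\bar g_2$ are the conditional expectations of $\bar g$ under $\tilde H$ given $X$ and given $Y$. We have
$$|g|+|g_x|+|g_y|\lesssim1+|a_h'(x)|+|b_h'(y)|\lesssim h^{-1}.\tag6$$
In $D\bar g_y$ the derivative $D$ can be placed on $k_h$. Together with Lemma 2(3), this shows that $ch^2\Gamma_{f,h}\in\mathcal G$ for a constant $c>0$.

The laws $H$ and $\tilde H$ have the same margins. Hence
$$\tilde Q^\circ(\Gamma_{f,h})=\tilde H(\bar g),\qquad Q^\circ(\Gamma_{f,h})=H(\pi\bar g)+\tilde H((a+b)\bar g),$$
and so $(Q^\circ-\tilde Q^\circ)(\Gamma_{f,h})=(H-\tilde H)(\pi S_hg)$.

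Apply (4) with $M=H-\tilde H$, once with $c=1-a(x)$ and once with $c=b(y)$. In the first case use Lemma 2(2) in the variable $y$, and in the second use it in the variable $x$. Neither $a$ nor $b$ is then differentiated. Since $\pi_hg=f$, (6) yields
$$\big|(Q^\circ-\tilde Q^\circ)(\Gamma_{f,h})-(H-\tilde H)(f)\big|\lesssim\mathcal E_h(|U'|\,d\lambda).\tag7$$
Choose $h$ by Lemma 3. Lemma 1 now gives
$$N\lesssim16^n\|Q^\circ-\tilde Q^\circ\|_{\mathcal G}+n^{-1/2}N.$$
A large fixed $n$ absorbs the last term. □

Under Condition 2 the observed values of each coordinate form a biased sample, so the margins have to be estimated jointly with $A$. We need three facts about the GEV family.

**Lemma 4.** *Let $\delta=|\theta-\tilde\theta|>0$.*

1. *We have $\|F_{\theta_j}-F_{\tilde\theta_j}\|_\infty\lesssim\delta$. For $L\ge0$, let $\mathcal O_L$ be the set of rows whose observed coordinates, standardized by $\sigma_\theta$, all satisfy $m\le L$. For every probability measure $R$ and every $\Gamma\in\mathcal G$,*
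$$\int_{\mathcal O_L^c}|\Gamma\circ\sigma_{\tilde\theta}-\Gamma\circ\sigma_\theta|\,dR\lesssim\delta\int_{\{m>L\}}mp+\|R-Q\|_K.\tag8$$
2. *Suppose that $\theta$ and $\tilde\theta$ tend to a common limit and that $(\tilde\theta-\theta)/\delta$ converges. Then $\{\sigma_{\tilde\theta_j}\circ\sigma_{\theta_j}^{-1}(x)-x\}/\delta\to\xi_j(x)$ locally uniformly. The functions $\xi_1,\xi_2$ are smooth and not both zero, and $|\xi_j|+|\xi_j'|\lesssim m$.*
3. *Two GEV laws are equal if their masses on every interval agree up to a factor $1/\varepsilon$.*

*Proof.* For $\theta_j=(\mu,\varsigma,\gamma)$, the inverse of $\sigma_{\theta_j}$ is $q(x)=\mu+\varsigma\int_0^xe^{\gamma u}du$. The vector $\nabla_{\theta_j}q/q'$ and its derivative in $x$ are bounded by a multiple of $(1+x^2)(1+e^{-\gamma x})\lesssim m(x)$. Its three components are linearly independent functions.

Move the parameter along the segment from $\theta_j$ to $\tilde\theta_j$ in unit time. As long as it is finite, the standardized value of a fixed observation solves
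$$\dot x=-(\tilde\theta_j-\theta_j)\cdot\nabla_{\theta_j}q(x)/q'(x).$$
This gives part 2. It also gives the first claim of part 1, since $mp$ is bounded.

The function $m$ varies by a bounded factor on unit intervals. The displacement of $x$, truncated at $1$, is thus $\lesssim1\wedge\delta m(x)$, where $m(\pm\infty)=\infty$. On $\mathcal O_L^c$ the integrand in (8) is then bounded by a multiple of the sum of $\{1\wedge\delta m(x_j)\}1_{\{m(x_j)>L\}}$ over the observed coordinates. Each term takes values in $[0,1]$, and its upper level sets are complements of intervals because $m$ is convex. Replacing $R$ by $Q$ therefore costs $\lesssim\|R-Q\|_K$. This proves (8).

In part 3 the two laws have the same support. The two functions $-\log F$ then have the same one of the forms $c(x-x_0)^{-\alpha}$, $ce^{-\alpha x}$, $c(x_0-x)^\alpha$, with the same $x_0$. Their difference stays bounded as they tend to infinity, so $c$ and $\alpha$ agree too. □

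The next proposition is the main deterministic estimate.

**Proposition 2.** *For all $P,\tilde P\in\mathcal P_2$ and every probability measure $R$ on rows,*
$$|\theta-\tilde\theta|+\int_0^1|A'-\tilde A'|\ \lesssim\ \Delta(R,P)+\Delta(R,\tilde P).$$

*Proof.* Write $\Delta$ for the right-hand side and $\delta=|\theta-\tilde\theta|$. Proposition 1 and (8) with $L=0$ give
$$N\lesssim\Delta+\delta.\tag9$$
It remains to prove $\delta\lesssim\Delta$. Suppose that this fails. Then there is a sequence of triples $(R,P,\tilde P)$, whose index we omit, with $\delta>0$ and $\Delta/\delta\to0$.

*Step 1: reduction to a local problem.* Since $\delta$ is bounded, $\|Q-\tilde Q\|_K\le\Delta\to0$. The probability that coordinate $j$ is observed and lies in an interval $I$ is between $\varepsilon F_{\theta_j}(I)$ and $F_{\theta_j}(I)$. By compactness and Lemma 4(3), $\theta$ and $\tilde\theta$ tend to a common limit along a subsequence. Along a further subsequence, Lemma 4(2) provides $\xi_1$ and $\xi_2$. By (9), $N\lesssim\delta\to0$.

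Below, a subscript $1$ marks a function of $x$ and a subscript $2$ a function of $y$. Put $\rho_j=-(\xi_jp)'/p$. The functions $\xi_jp$ vanish at infinity and are not both zero, so
$$0<c_*:=\int(|\rho_1|+|\rho_2|)\,p<\infty .$$
Choose $\chi_1,\chi_2\in C_c^\infty$ with $|\chi_j|\le1$ and
$$\sum_j\int(|\rho_j|-\chi_j\rho_j)\,p\le\varepsilon c_*/2.\tag{10}$$
Let $f(x,y)=\chi_1(x)+\chi_2(y)$ and fix $n$. For each member of the sequence, choose $h$ by Lemma 3 applied to
$$\omega=\delta^{-1}|U'|\,d\lambda+\{\lambda(1-\lambda)\}^{-\beta}(\omega_A+\omega_{\tilde A}).$$
The mass of $\omega$ is bounded along the sequence. Define $g$, $\bar g$ and $\Gamma=\Gamma_{f,h}$ by (5).

In the rest of the proof, the constants in $O(\cdot)$ may depend on $f$ but not on $n$. The symbol $o(\cdot)$ refers to the sequence, with $n$ fixed.

*Step 2: a linear form that is small.* Since $f$ is additive, $(H-\tilde H)(f)=0$. By (7) and the definition of $\Delta$,
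$$R(\Gamma\circ\sigma_{\tilde\theta}-\Gamma\circ\sigma_\theta)=O(n^{-1/2}\delta)+o(\delta).$$
Divide by $\delta$, and set
$$\dot\Gamma=(\xi_1\bar g_x+\xi_2\bar g_y,\ \xi_1\bar g_1',\ \xi_2\bar g_2').$$
Because $h\ge4^{-n}$, Lemma 2(3) shows that the second derivatives of the entries of $\Gamma$ are locally bounded along the sequence. On $\mathcal O_L$ the difference quotient therefore equals $\dot\Gamma\circ\sigma_\theta+o(1)$ uniformly. Also $\dot\Gamma$ is uniformly bounded and Lipschitz on the corresponding compact set, so replacing $R$ by $Q$ there costs $o(1)$. Outside $\mathcal O_L$, use (8) and $|\xi_j|\lesssim m$. Letting $L\to\infty$, we obtain
$$Q^\circ(\dot\Gamma)=O(n^{-1/2})+o(1).\tag{11}$$

*Step 3: the same form is large.* By (2), $Q^\circ(\dot\Gamma)=\mathcal L(a,b,\bar g)$, where
$$\begin{aligned}\mathcal L(a,b,u)={}&H\big((1-a-b)(\xi_1u_x+\xi_2u_y)\big)+\tilde H\big((a\xi_1+b\xi_2)Du\big)\\&-\dot{\tilde H}\big((a\xi_1+b\xi_2)u\big)-\tilde H\Big(\big\{a\xi_1\tfrac{p'}p(x)+b\xi_2\tfrac{p'}p(y)\big\}u\Big).\end{aligned}$$
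Thus $\mathcal L(a,b,\bar g)$ is a finite sum of terms $\pm M(c\,S_hu)$ with $c\in\{1,a,b\}$ and $u\in\{g,g_x,g_y\}$. In each term, $M$ is one of $H,\tilde H,\dot{\tilde H}$ multiplied by $\xi_j$ or by $\xi_jp'/p$.

We have $(1+e^{-x})m(x)\le(1+r)\{r^{-\beta}(1-\lambda)^{-\beta}+r^B\}$, and similarly for $y$. Lemma 2(1) therefore gives $|M^\tau-M|\lesssim|\tau|\,w(r)\,dr\,\omega(d\lambda)$. By (4), (6) and the choice of $h$,
$$\mathcal L(a,b,\bar g)=\mathcal L(a_h,b_h,g)+O(n^{-1/2}).$$

All the functions in $\mathcal L(a_h,b_h,g)$ are smooth. Using $\dot{\tilde H}(u)=\tilde H(Du)$, its last three terms sum to
$$\tilde H\big(g\{a_h\rho_1+b_h\rho_2-a_h'\xi_1-b_h'\xi_2\}\big).$$
Replacing $\tilde H$ by $H$ here costs $o(1)$. Indeed $N\to0$, the integrands are locally uniformly Lipschitz, and they are dominated by the sum of a $p$-integrable function of $x$ and one of $y$.

In the first term of $\mathcal L(a_h,b_h,g)$, use $\pi_hg_x=\chi_1'+a_h'g$, $\pi_hg_y=\chi_2'+b_h'g$ and $\int\xi_j\chi_j'p=\int\chi_j\rho_jp$. The derivatives of $a_h$ and $b_h$ cancel, leaving
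$$\mathcal L(a_h,b_h,g)=H\left(\rho_1\frac{(1-b_h)\chi_1+a_h\chi_2}{\pi_h}+\rho_2\frac{(1-a_h)\chi_2+b_h\chi_1}{\pi_h}\right)+o(1).$$
Since $|\chi_j|\le1$ and $1-a_h-b_h=\pi_h\ge\varepsilon$, the $j$th summand is at least $|\rho_j|-(|\rho_j|-\chi_j\rho_j)/\varepsilon$. By (10),
$$Q^\circ(\dot\Gamma)\ge c_*/2-O(n^{-1/2})-o(1).$$
For large $n$ this contradicts (11). □

Let $\mathbb Q_T$ be the empirical law of the rows.

**Lemma 5.** *There is an absolute constant $c_0$ such that, under every $P\in\mathcal P_2$,*
$$\mathbb E\Delta(\mathbb Q_T,P)\le c_0T^{-1/2},\qquad\mathbb P\{\sqrt T\,\Delta(\mathbb Q_T,P)>c_0+u\}\le e^{-u^2/8}\quad(u>0).$$

*Proof.* Rectangles form a Vapnik–Chervonenkis class, so $\mathbb E\|\mathbb Q_T-Q\|_K$ is at most an absolute constant times $T^{-1/2}$ [vdVW96, Section 2.14].

For the other part of $\Delta$, put $z=y-x$ and $\iota_u(x)=1_{\{0\le u<x\}}-1_{\{x\le u<0\}}$. For $g$ as in Definition 2,
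$$\begin{aligned}g(x,y)=g(0,0)&+\int Dg(u,u)\,\iota_u(x)\,du+\int g_y(0,v)\,\iota_v(z)\,dv\\&+\iint Dg_y(u,u+v)\,\iota_u(x)\iota_v(z)\,du\,dv .\end{aligned}$$
All the coefficients are bounded by $2$. With Gumbel margins,
$$\mathbb P(|X|\ge|u|,\ |Y-X|\ge|v|)\le3e^{-|u|/2-|v|/4}.$$
This bounds the variance of $\iota_u(X)\iota_v(Y-X)$ times the indicator of a complete row, and its square root is integrable. The single integrals, the constant term, $g_1$ and $g_2$ are treated in the same way. Fubini's theorem gives the bound on the mean.

Changing one row changes $\Delta$ by at most $4/T$, so the bounded differences inequality gives the tail bound. □

**Definition 3.** *Let $\mathcal N_T\subset\mathcal P_2$ be a finite set such that every $P$ has some $\tilde P\in\mathcal N_T$ with*
$$|\theta-\tilde\theta|+\|Q^\circ-\tilde Q^\circ\|_K+\|Q^\circ-\tilde Q^\circ\|_{\mathcal G}\le T^{-1/2}.$$
*The estimator $\hat P=(\hat\theta,\hat A,\hat a,\hat b)$ minimizes $\Delta(\mathbb Q_T,\cdot)$ over $\mathcal N_T$. We obtain $\hat\nu$ by inserting $\hat A$ in (1).*

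Such a set exists. All marginals of $Q^\circ$ are dominated by the Gumbel law, so the masses of a fine finite grid determine $Q^\circ$ to any given accuracy in both norms. The construction is a minimum distance estimator in the sense of [Wol57], and $\hat A$ is itself a Pickands function.

**Theorem 1.** *Let $d=2$ and assume Conditions 1 and 2.*

1. *The estimator of Definition 3 satisfies*
$$\sup_{\mathcal P_2}\mathbb E\Big[|\hat\theta-\theta|+\int_0^1|\hat A'-A'|+\|\hat A-A\|_\infty+\|\hat\nu-\nu\|_\infty\Big]\lesssim T^{-1/2}.$$
2. *For $\alpha\in(0,1)$, let $\Delta_T=\{c_0+\sqrt{8\log(1/\alpha)}\}/\sqrt T$, where $T$ counts the non-empty rows. The set $\{\tilde A:\tilde P\in\mathcal P_2,\ \Delta(\mathbb Q_T,\tilde P)\le\Delta_T\}$ contains $A$ with probability at least $1-\alpha$. Its diameter in the supremum norm is always $\lesssim\Delta_T$.*
3. *Every estimator satisfies $\sup_{\mathcal P_2}\mathbb E|\hat A(1/2)-A(1/2)|\gtrsim T^{-1/2}$.*

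*Proof.* Let $\tilde P\in\mathcal N_T$ approximate the true model $P$. By Lemma 4(1) with $L=0$,
$$\Delta(\mathbb Q_T,\hat P)\le\Delta(\mathbb Q_T,\tilde P)\lesssim\Delta(\mathbb Q_T,P)+T^{-1/2}.$$
Proposition 2 and Lemma 5 give part 1, because (1) is a $1$-Lipschitz function of $A(\lambda)\in[1/2,1]$. The same two results give part 2.

For part 3, take complete data, fixed margins and $A(\lambda)=1-\vartheta\lambda(1-\lambda)$ with $\vartheta\in[1/4,3/4]$. By (3), the score for $\vartheta$ is bounded by a multiple of $1+r$, so the Fisher information is bounded. Le Cam's two-point bound [Tsy09, Chapter 2] gives the claim. □

**Remark 1.** The function $1+A'$ is the distribution function of the spectral measure. Part 1 therefore also estimates that measure at the rate $T^{-1/2}$ in Wasserstein distance.

The bound also tolerates approximate max-stability. Suppose the law of $(X,Y)$ is within total variation distance $\epsilon_0$ of a law satisfying Condition 1, and the mechanism is unchanged. Coupling the two samples increases $\mathbb E\Delta$ by at most $4\epsilon_0$. Part 1 then holds with $T^{-1/2}+\epsilon_0$ on the right.

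---

We turn to $d\ge3$. Let $A_{13}$ be the Pickands function of $(X_1,X_3)$, which is the restriction of $A$ to an edge of the simplex. The lower bound combines the Poisson representation of [dH84] with the device, due to [RR97], of hiding a confounder in a fine random partition. The main task is to do this while keeping the law exactly max-stable.

**Theorem 2.** *Let $d\ge3$ and assume Conditions 1 and 2. For all large $T$,*
$$\inf_{\hat A}\sup_{\mathcal P_d}\mathbb E\|\hat A-A\|_\infty\asymp\frac1{\log T}.$$
*Moreover, fix $\lambda\in(0,1)$. Restrict $\mathcal P_d$ to models with given margins in which only $X_3$ can be missing. There is $c=c(\varepsilon,\lambda)>0$ such that:*

1. *the minimax absolute error for $A_{13}(\lambda)$ is at least $c/\log T$;*
2. *it is still at least $c/(\log T)^2$ when the law of $(X_1,X_2)$ is restricted to one particular known law that does not depend on $T$.*

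*By (1), the same lower bounds hold for the λ-FMadogram of $(X_1,X_3)$.*

*Proof.* *Upper bound.* Let $\hat H_c(\mathbf x)$ be the fraction of rows that are complete and at most $\mathbf x$. Its mean lies between $\varepsilon\,\mathbb P(\mathbf X\le\mathbf x)$ and $\mathbb P(\mathbf X\le\mathbf x)$. Outside an event of probability $O(T^{-1/10})$, it is uniformly within $T^{-2/5}$ of this mean.

Put $u_T=\frac13\log T$. For $\mathbf w$ in the simplex, let $x_j$ be the empirical quantile of order $e^{-u_Tw_j}$ of coordinate $j$ among the complete rows. On the good event, $-\log F_{\theta_j}(x_j)=u_Tw_j+O(1)$ uniformly in $\mathbf w$. Since $\ell$ is Lipschitz and homogeneous, the joint distribution function at $\mathbf x$ equals $\exp\{-u_TA(\mathbf w)+O(1)\}\gtrsim T^{-1/3}$. Hence
$$-u_T^{-1}\log\hat H_c(\mathbf x)=A(\mathbf w)+O(1/u_T).$$
Truncating this estimator to $[1/d,1]$, and setting it to $1$ if no row is complete, proves the upper bound.

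*Lower bounds.* It suffices to take $d=3$, since we can append independent coordinates that are always observed. Constants may now depend on $\lambda$. Fix $\eta\in(0,1]$ and put
$$\bar s=\log(4T),\qquad\delta=\frac{c_1}{\bar s(1+\eta\bar s)},\qquad\bar\pi=\frac{1+\varepsilon}2,$$
with $c_1>0$ small. We show that the risk is $\gtrsim\delta$. The choices $\eta=1/\bar s$ and $\eta=1$ then give the two claims.

*Step 1: two max-stable laws.* Let $\varphi_0$ be the uniform density on $[1,L]$ and let $\mu=\int v^{-1}\varphi_0=\log L/(L-1)$. Take $L>2$ so large that
$$z_0=\frac{\lambda}{(1-\lambda)\mu}\in(1,L/2).$$
Choose $\psi\in C_c^\infty((1,L/2))$ with $\psi(z_0)=1$, and set $\varphi_1(v)=\varphi_0(v)+\delta v\psi''(v)$. For small $c_1$ this is a probability density, with $\varphi_1\ge\varphi_0/2$ and $\int v^{-1}\varphi_1=\mu$. Write $\Phi_j(z)=\int_z^\infty\varphi_j$. Integration by parts gives
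$$(\Phi_1-\Phi_0)(z)=\delta\{\psi(z)-z\psi'(z)\},\qquad\int\max(1,z/v)(\varphi_1-\varphi_0)(v)\,dv=\delta\psi(z).\tag{12}$$

Let $E_1<E_2<\cdots$ be a Poisson process of unit rate. Give each point two independent marks: $c_i$, uniform on $[1,1+\eta]$, and $v_i$, with density $\varphi_j$. Put
$$S_1=\min_iE_i,\qquad S_2=\min_iE_i/c_i,\qquad S_3=\min_iE_iv_i.$$
The joint survival function is $\exp\{-\mathbb E\max(s_1,cs_2,s_3/v)\}$. The margins are exponential with rates $1$, $1+\eta/2$ and $\mu$. Fixed decreasing transformations therefore give a max-stable vector with the prescribed margins.

The law of $(S_1,S_2)$ depends only on $\eta$. By (12), the values of $A_{13}(\lambda)$ for $j=0$ and $j=1$ differ by $(1-\lambda)\delta$.

*Step 2: two auxiliary mechanisms.* The pair $s=(S_1,S_2)$ is always observed. If $S_1$ and $S_2$ come from different Poisson points, observe $S_3$ with probability $\bar\pi$. If they come from the same point, with mark $v$, observe $S_3$ with probability $\pi_j(s,v)$. We take $\pi_0=\bar\pi$ and now construct $\pi_1$. Step 3 will turn these mechanisms into MAR mechanisms.

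Let $1<s_1/s_2<1+\eta$ and $z\ge0$. Consider the density of $(S_1,S_2)$ on the event that $S_3$ is observed and exceeds $zS_1$. By the Mecke formula for Poisson processes it equals
$$q_j(s,z)=e^{-J_j(s,z)}\Big\{\bar\pi B_j(s,z)+\frac1{\gamma(s)}\int_z^\infty\pi_j(s,v)\varphi_j(v)\,dv\Big\},\tag{13}$$
where $\gamma(s)=\eta s_2^2/s_1\le\eta s_1$ and
$$\begin{aligned}J_j(s,z)&=\mathbb E_j\max(s_1,cs_2,zs_1/v),\\ B_j(s,z)&=\mathbb P(cs_2<s_1)\,\Phi_j(z)\ \mathbb E\big[c\,1_{\{cs_2>s_1\}}\Phi_j(zs_1/(cs_2))\big].\end{aligned}$$
The term $B_j$ accounts for two different points. The other term accounts for a single point, with $E_i=s_1$ and $c_i=s_1/s_2$.

Define
$$W(s,z)=e^{J_1-J_0}(\gamma B_0+\Phi_0)-(\gamma B_1+\Phi_1).$$
By (12), $J_1-J_0=\delta\,\mathbb E[M\psi(zs_1/M)]$, where $M=\max(s_1,cs_2)\in[s_1,2s_1]$. Together with the first identity in (12), this shows that $W(s,\cdot)$ is Lipschitz with compact support in $(1,L)$.

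The difference $J_1-J_0$ and its $z$-derivative are $O(\delta s_1)$. The functions $B_0,\Phi_0$ and their $z$-derivatives are $O(1)$. The differences $B_1-B_0$, $\Phi_1-\Phi_0$ and their $z$-derivatives are $O(\delta)$. Hence, for $s_1\le\bar s$,
$$|\partial_zW|\lesssim\delta(1+s_1)(1+\eta s_1)\lesssim c_1 .$$
For these $s$ and for $v\in[1,L]$, put
$$\pi_1(s,v)=\bar\pi\Big\{1-\frac{\partial_zW(s,v)}{\varphi_1(v)}\Big\},$$
and put $\pi_1=\bar\pi$ elsewhere. For small $c_1$ we have $\varepsilon\le\pi_1\le1$. Since $W(s,\cdot)$ has compact support in $(1,L)$,
$$\int\pi_j(s,v)\varphi_j(v)\,dv=\bar\pi\qquad(j=0,1).\tag{14}$$

Substituting in (13) gives $q_1(s,z)=q_0(s,z)$ for all $z\ge0$ whenever $s_1\le\bar s$. The law of $(S_1,S_2)$ is the same for $j=0,1$, so the laws of incomplete rows also agree on $\{S_1\le\bar s\}$. The total variation distance between the two auxiliary samples of size $T$ is thus at most $Te^{-\bar s}=1/4$.

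*Step 3: realization by MAR models.* Keep $T$ fixed. Cut $[1,1+\eta]$ into $n$ equal cells, and give them independent labels $v^{(1)},\dots,v^{(n)}$ with density $\varphi_j$. Let $v(c)$ be the label of the cell containing $c$. Given the labels, use the construction of Step 1 with $v_i=v(c_i)$, and observe $S_3$ with probability
$$\pi_j\big((S_1,S_2),\,v(S_1/S_2)\big).$$
Off the support of $(S_1,S_2)$, set this probability to $\bar\pi$. For each choice of labels the resulting law is max-stable after the marginal transformations, and the law of $(S_1,S_2)$ is unchanged. The mechanism depends only on $(S_1,S_2)$, so it satisfies Condition 2.

Only points with $E_i\le LE_1$ can affect a row, and there are almost surely finitely many of them in the sample. List their marks $c_i$. Add to the list the ratio $S_1/S_2$ of every row in which $S_1$ and $S_2$ come from different points. The listed numbers are almost surely distinct, and they are independent of the labels. With probability tending to one as $n\to\infty$, they lie in distinct cells, and their labels are then independent with density $\varphi_j$.

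On this event, consider a row. If $S_1$ and $S_2$ come from one point, then $S_1/S_2=c_i$ and the mechanism reads that point's mark $v_i$. Otherwise it reads a fresh label, and by (14) it reveals $S_3$ with probability $\bar\pi$. Averaged over the labels, the law of the sample therefore converges in total variation to that of the $j$th auxiliary sample.

It remains to fix the third margin, whose rate is $\mu_n=n^{-1}\sum_k1/v^{(k)}$. Condition the labels on $|\mu_n-\mu|<n^{-1/4}$, an event of probability tending to one. Replace $S_3$ by its minimum with an independent exponential variable of rate $\mu+n^{-1/4}-\mu_n$. This preserves max-stability and changes the sample with probability tending to zero. The third rate is now $\mu+n^{-1/4}$ for all labels and for both values of $j$. One common transformation thus gives the prescribed margins.

We have obtained two priors on the restricted model whose sample laws are at total variation distance at most $1/4+o(1)$. By the law of large numbers, $A_{13}(\lambda)$ converges in probability under these priors to two values that differ by $(1-\lambda)\delta$. Every test between the priors has error probabilities summing to at least $3/4-o(1)$. So under one of the priors, any given estimator errs by at least $(1-\lambda)\delta/3$ with probability at least $3/8-o(1)$. Letting $n\to\infty$ completes the proof. □

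**Remark 2.** Theorem 2 holds for every $\varepsilon<1$. An arbitrarily small fixed probability of missingness is enough to produce the logarithmic rate.

**Remark 3.** Theorem 1 gives a rate and a confidence band, but no limit law. Its estimator uses $\varepsilon$ and $\Theta$, its constant is not explicit, and we have not studied its computational cost. The GEV assumption enters through Lemma 4. Proposition 1 does not need it, so the rate $T^{-1/2}$ also holds for arbitrary known continuous margins. We do not prove that rate for completely unknown continuous margins under Condition 2.
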